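# Counting the Decision Functions of Sparse Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network-augmented naive Bayes classifier without V-structures is known to induce exactly the signs of a linear space of polynomials, and this gives an upper bound on the number of its decision functions. We determine that number up to a factor $1+o(1)$, as the number $n$ of predictors grows, for all structures without V-structures whose probability tables have bounded size. The upper bound is asymptotically exact if and only if the least number of non-neighbours of a predictor grows faster than $\sqrt n$. We then allow V-structures, assuming in addition bounded degrees and a bounded number of colliders. The classifier induces a positive proportion of the signs of its polynomial space, asymptotically equal to a solid angle, and a graphical condition determines when this proportion tends to one.

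**Keywords:** Bayesian network classifiers, expressive power, polynomial threshold functions, V-structures, hyperplane arrangements

## 1. Introduction

A natural measure of the expressive power of a classifier is the number of decision functions that it can induce. Minsky (1961) observed that naive Bayes with binary predictors induces linear threshold functions, and Peot (1996) used this to bound their number. Roos et al. (2005) showed that Bayesian network classifiers with a perfect structure are equivalent to logistic regression models. Varando et al. (2015) associated a linear space of polynomials with each Bayesian network-augmented naive Bayes (BAN) structure. They proved that, without V-structures, the induced decision functions are exactly the signs of this space. If it has dimension $d$ and the predictors have $M$ configurations, they obtained between $2^d$ and $C(M,d)=2\sum_{k<d}\binom{M-1}{k}$ functions, and they left the precise count open. Varando et al. (2018) extended the upper bound to Markov networks.

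Sharper lower bounds come from the theory of threshold functions. Zuev (1989), using a result of Odlyzko (1988), found the asymptotic logarithm of the number of Boolean linear threshold functions. Kahn et al. (1995) determined their number within a factor $e^{O(n)}$. Irmatov (2020) announced that it is asymptotic to the upper bound. Xie (2026), who reports unresolved issues in that argument, proved this with relative error $O(n^{-99})$, which settles naive Bayes with binary predictors. Baldi and Vershynin (2019) and Anthony (2026) obtained logarithmic asymptotics for the space of all polynomials of a given degree.

In this paper we sharpen both parts of the result of Varando et al. (2015), for probability tables of bounded size. Without V-structures we show that the number of decision functions is asymptotic to $C(M,d)$ times an explicit multinomial probability, unless some predictor is adjacent to all the others, in which case the count factorizes. The multinomial factor can be far from one, even for trees. With V-structures, for bounded degrees and a bounded number of colliders, we find the proportion of sign patterns that the classifier induces. In particular, the characterization remains true for almost all sign patterns when every collider has many descendants.

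Like Zuev, we count decision boundaries through random points. From Xie we take the idea of exchanging the additional points of such a boundary with the original ones and detecting them by divisibility. Xie's proof controls all primes, using results for matrices with independent entries (see also Nguyen and Wood, 2022). Our entries are dependent, and we exchange two points at a time, so that fixed primes suffice. For binary naive Bayes we recover Xie's leading term but not the error term.

Section 2 fixes the notation and reduces the count to a sum over sets of points. Section 3 studies boundaries through random points. Sections 4 and 5 treat structures without and with V-structures, and Section 6 concludes.

## 2. Preliminaries

The predictor $X_i$ takes values in $\Omega_i=\{1,\dots,m_i\}$, with $m_i\ge2$. We write $\Omega_A=\times_{i\in A}\Omega_i$, $\Omega=\Omega_{\{1,\dots,n\}}$ and $M=|\Omega|$. The binary class $C$ is a parent of every predictor, and $G$ is the predictor sub-graph. The *family* of a node is $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$. A *collider* is a node with two non-adjacent parents, that is, the child in a V-structure.

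Let $\mathcal R_G$ be the set of log-odds functions $\ln\left(P(\mathbf x,C=+1)/P(\mathbf x,C=-1)\right)$ of BAN classifiers with sub-graph $G$ and positive tables. For a set of functions, $\mathrm{sgn}(\cdot)$ denotes the sign patterns of those members that have no zero on $\Omega$. The set of induced decision functions is $\mathcal F_G=\mathrm{sgn}(\mathcal R_G)$.

Let $\Delta$ be the collection of all subsets of families, and $\mathcal P_G\supseteq\mathcal R_G$ the space of sums of functions of single families. A basis of $\mathcal P_G$ is given by the products of Iverson brackets, or Lagrange polynomials,
$$\prod_{i\in A}[x_i=k_i],\qquad A\in\Delta,\quad 2\le k_i\le m_i .$$
We collect them in a vector $\phi(\mathbf x)\in\{0,1\}^d$, one of whose coordinates is the constant $1$, and we put $N=d-1$.

**Theorem 1 (Varando et al., 2015, Theorem 10 and Corollary 18)** *If $G$ has no V-structures, then $\mathcal F_G=\mathrm{sgn}(\mathcal P_G)$ and $2^d\le|\mathcal F_G|\le C(M,d)$.*

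The bound $C(M,d)$ holds for the sign patterns of any $d$-dimensional space of functions on $M$ points (Flatto, 1970).

**Definition 2** *A structure is $L$-bounded if $|\Omega_{\mathrm{fa}(i)}|\le L$ for every $i$. It is $L$-local if, moreover, every node has at most $L$ children.*

All asymptotic statements concern arbitrary sequences of structures, with $L$ fixed and $n\to\infty$. The letter $c$ denotes positive constants independent of $n$. Since $n<d\le Ln$ and $M\ge2^n$,
$$C(M,d)=(2+o(1))\binom MN,\qquad C(M,d-1)\le e^{-cn}\binom MN. \tag{1}$$

The rank and the independence of a set of points refer to its vectors $\phi(\mathbf x)$. An independent $N$-set $S\subset\Omega$ is annihilated by a non-zero $r_S\in\mathcal P_G$, unique up to scale. Let $H(S)$ be the zero set of $r_S$. The points of $H(S)\setminus S$ are the *extra points* of $S$. The *circuit* $Z_{\mathbf y}$ of an extra point consists of $\mathbf y$ and the points of $S$ that appear in the expansion of $\phi(\mathbf y)$.

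Let $\mu(S)$ be the probability that, in a uniformly random ordering of $\Omega$, no extra point comes first in its circuit. This event forces the first point of $H(S)$ to lie in $S$. Therefore
$$1-\sum_{\mathbf y}\frac1{|Z_{\mathbf y}|}\le\mu(S)\le\frac N{|H(S)|}. \tag{2}$$
Averaging over orderings in this way appears in Irmatov (2020).

**Lemma 3** *With sums over independent $N$-sets, and for every open cone $\mathcal K=-\mathcal K\subseteq\mathcal P_G$,*
$$|\mathrm{sgn}(\mathcal P_G)|\le2\sum_S\mu(S)+C(M,d-1),\qquad |\mathrm{sgn}(\mathcal K)|\ge2\sum_{S:\,r_S\in\mathcal K}\mu(S)-2C(M,d-1).$$

**Proof** Sign patterns correspond to the regions of the arrangement of hyperplanes $\{r:r(\mathbf x)=0\}$. We use two classical facts about a central arrangement whose hyperplanes meet only at the origin. The absolute value of its Möbius invariant equals the number of regions on which a generic linear form is positive (Greene and Zaslavsky, 1983, Section 3). It also equals, for any ordering, the number of bases such that no other element comes first in its circuit (Björner, 1992).

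Take a generic linear form $h$ on $\mathcal P_G$ and a generic height function on the slice $h=1$. The vertices of the slice correspond to the sets $H=H(S)$. By the two facts, the vertex $H$ is the lowest point of exactly $\sum_{S:H(S)=H}\mu(S)$ regions of the slice.

At most $C(M,d-1)$ regions meet $h=0$. The others form opposite pairs, and one member of each pair has a bounded slice and thus a lowest vertex. This gives the first inequality. A region with a vertex in $\mathcal K$ meets $\mathcal K$, and so does its opposite, which gives the second. ■

## 3. Decision Boundaries through Random Points

We show that $\mu(S)$ is close to one for almost every $S$ that satisfies an obvious counting condition.

### 3.1 Blocks and Admissible Sets

Let $U$ be a set of nodes and $Q=|\Omega_U|$. The *block* of a point $\mathbf x$ is $\mathbf x_U$. For $E\subseteq\Omega_U$, let $\rho(E)$ be the rank of $\{\mathbf x:\mathbf x_U\in E\}$.

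**Definition 4** *A vector $(\nu_u)_{u\in\Omega_U}$ of non-negative integers with sum $N$ is admissible if*
$$\nu(E):=\sum_{u\in E}\nu_u<\rho(E)\quad\text{for every non-empty }E\subseteq\Omega_U.$$
*An $N$-set is admissible if its vector of block counts is. We write $\pi(U)$ for the probability that a uniform multinomial vector with $N$ trials is admissible.*

In particular, $\pi(\emptyset)=1$. The number of admissible sets is $(\pi(U)+O(N^2/M))\binom MN$. An independent set that is not admissible spans a whole block, so $\mu(S)\le NQ/M$ by (2). For bounded $Q$, Lemma 3 gives
$$|\mathrm{sgn}(\mathcal P_G)|\le(1+o(1))\left(\pi(U)+e^{-cn}\right)C(M,d). \tag{3}$$

For the lower bound we fix an ordering of the nodes, not necessarily topological. Let $B_i$ be the set of earlier nodes that lie with $i$ in a member of $\Delta$. In the rest of this section we assume the following.

- **(A1)** $U\in\Delta$, the nodes of $U$ come first, and $|\Omega_{B_i\cup\{i\}}|\le L$ for all $i$.
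- **(A2)** The set $D=\{i\notin U:U\cup\{i\}\in\Delta\}$ has $n-o(n)$ elements. We have $B_i\subseteq U\cup D$ for $i\in D$, and $A\cup U\in\Delta$ whenever $A\in\Delta$ and $A\subseteq D$.
- **(A3)** For some constant $\kappa>0$, each node of $D$ is missing from $B_i$ for at least $\kappa n$ nodes $i\in D$.
- **(A4)** An admissible vector exists.

The arguments depend on $G$ only through $\Delta$. The members of $\Delta$ contained in $D$ satisfy the same assumptions with $U=\emptyset$. Let $\psi(\mathbf x)\in\{0,1\}^{d'}$ be the corresponding part of $\phi(\mathbf x)$. By (A2), $[\mathbf x_U=u]\psi(\mathbf x)$ is an integer linear function of $\phi(\mathbf x)$. Hence, over any field, *a linear relation among vectors $\phi(\mathbf x)$ restricts in each block to a relation among the vectors $\psi(\mathbf x)$*.

Only $o(n)$ basis functions involve a node outside $U\cup D$. Thus $d=Qd'+o(n)$ and $\rho(\{u\})\le d'+o(n)$. Every admissible vector therefore has $\nu_u=d'+o(n)$ for all $u$. By (A4) and Stirling's formula,
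$$\pi(U)\ge e^{-o(n)}. \tag{4}$$

Let $V_i$ be the span of the basis functions whose last node is $i$, and $d_i=\dim V_i$. These functions depend on $(\mathbf x_{B_i},x_i)$ and vanish when $x_i=1$. For $K\subseteq\Omega_{B_i}$, let $\rho_i(K)$ be the dimension of the restriction of $V_i$ to $K\times\Omega_i$. It is the rank of a $0/1$ matrix with at most $L$ rows, so it is the same over $\mathbb R$ and over $\mathbb F_q$ for primes $q>L!$. All primes below are taken larger than $\max(L!,3)$.

**Lemma 5**

1. *If $K_i(E)$ is the set of configurations of $B_i$ compatible with some block in $E$, then $\rho(E)=|E|+\sum_{i\notin U}\rho_i(K_i(E))$.*
2. *$\rho_i(K)\ge d_i|K|/|\Omega_{B_i}|$.*
3. *Fix a prime $q$, coefficients $a_j\in\mathbb F_q$, and the coordinates before $i$ of points $\mathbf x^j$. Let the $x_i^j$ be independent and uniform. Suppose that every configuration in $K$ is taken by at least $s$ points with $a_j\ne0$. Then the sums $\sum_ja_jg(\mathbf x^j)$, $g\in V_i$, take prescribed values with probability at most $q^{-\rho_i(K)}+e^{-cs}$, where $c=c(q,L)$.*

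**Proof** On $\{\mathbf x_U\in E\}$, the functions of $\mathbf x_U$ and the spaces $V_i$, $i\notin U$, form a direct sum. Indeed, in a vanishing sum the last non-zero term would be constant in $x_i$ and zero at $x_i=1$. This proves point 1.

For point 2, choose $d_i$ points of $\Omega_{B_i}\times\Omega_i$ whose evaluations on $V_i$ are independent. Permute the values of each predictor in $B_i$ at random. This preserves $V_i$, and on average it sends $d_i|K|/|\Omega_{B_i}|$ of the points into $K\times\Omega_i$.

For point 3, take a subspace of $V_i$, over $\mathbb F_q$, of dimension $\rho_i(K)$ on which restriction to $K\times\Omega_i$ is injective. A non-zero $g$ in it is non-constant in $x_i$ at some configuration in $K$. The expectation of $\exp(2\pi\sqrt{-1}\sum_ja_jg(\mathbf x^j)/q)$ therefore has at least $s$ factors of modulus at most $e^{-c}$. Fourier inversion on the subspace gives the bound. ■

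### 3.2 Linear Relations among Random Points

The next lemma says that a non-trivial relation involves nearly all the points.

**Lemma 6** *Suppose that $U=\emptyset$, and fix $\eta\in(0,1)$ and a prime $q\ge q_0(\eta,\kappa,L)$. With probability at least $1-e^{-cn}$, a sample of $\nu=d+o(n)$ independent uniform points has the following property. If a vector $a$ over $\mathbb F_q$ or over $\mathbb Q$ has at least two non-zero entries and*
$$\sum_ja_j\phi(\mathbf x^j)\in\{0\}\cup\phi(\Omega), \tag{5}$$
*then $a$ has at most $\eta\nu$ zero entries.*

**Proof** We first work over $\mathbb F_q$. Let $R$ be the support of $a$ and $\sigma=|R|$. We may assume $\nu\le2Ln$.

*Small supports.* Suppose that $2\le\sigma\le n/4$. Equation (5) requires $\sum_ja_j[x_i^j=2]\in\{0,1\}$ for every $i$, and these $n$ events are independent. Two non-zero coefficients have at least three distinct subset sums, so each event has probability at most $1-L^{-2}$. By Fourier inversion, it has probability at most $3/q$ once $\sigma$ exceeds a constant $\sigma_0(q,L)$. The union bound gives
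$$O(n^{\sigma_0})(1-L^{-2})^n+2^\nu q^{n/4}(3/q)^n,$$
which is exponentially small for large $q$.

*Large supports.* Suppose that $n/4<\sigma<(1-\eta)\nu$, and put $\tau=\sigma/\nu>1/(8L)$. Fix a small $\delta>0$. Outside an event of probability $e^{-cn}$, every configuration of every set $B_i\cup B_{i'}$ has empirical frequency within $\delta$ of its probability. Let $K_i$ be the set of configurations of $B_i$ taken by at least $\delta\nu$ points indexed by $R$. We claim that, outside that event and for all such $R$,
$$\sum_i\rho_i(K_i)\ge\sigma+\varepsilon\nu, \tag{6}$$
where $\varepsilon>0$ depends only on $\eta,\kappa,L$.

Put $\lambda_i=d_i/(d-1)$, $f_i(\mathbf x)=[\mathbf x_{B_i}\notin K_i]$ and $f=\sum_i\lambda_if_i$. Let $\beta=1-\theta$ be the mean of $f$ under the uniform distribution. Decompose each function into its orthogonal interaction components, indexed by sets of nodes $A$. For $A\neq\emptyset$, (A3) gives $\sum_{i:A\subseteq B_i}\lambda_i\le1-\kappa'$ with $\kappa'=\kappa/L$. Applying the Cauchy–Schwarz inequality to each component, as in the variance drop lemma of Madiman and Barron (2007), we get
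$$\operatorname{Var}f\le(1-\kappa')\sum_i\lambda_i\operatorname{Var}f_i\le(1-\kappa')\beta\theta .$$
Thus $\mathbb Ef^2\le\beta(1-\kappa'\theta)$.

The empirical means of $f$ and $f^2$ are within $L\delta$ and $L^2\delta$ of their expectations, and $\sum_{j\in R}f(\mathbf x^j)\le L\delta\nu$. If $\beta<\eta/2$, then $\theta\ge\tau+\eta/2$. Otherwise, the Cauchy–Schwarz inequality over the indices outside $R$ gives
$$(\beta-2L\delta)^2\le(1-\tau)\left(\beta(1-\kappa'\theta)+L^2\delta\right).$$
Dividing by $\beta$ yields $\theta\ge\tau+\kappa'\theta(1-\tau)-O(\delta)$, and hence $\theta\ge\tau+\kappa'\eta/(8L)-O(\delta)$. For small $\delta$ we have $\theta\ge\tau+2\varepsilon$ in both cases. Point 2 of Lemma 5 gives $\sum_i\rho_i(K_i)\ge(d-1)\theta$, and (6) follows.

Now fix $a$ and the right-hand side of (5), and reveal the predictors in order. The set $K_i$ is known before predictor $i$ is revealed. By point 3 of Lemma 5, the equations belonging to $V_i$ hold with conditional probability at most $2q^{-\rho_i(K_i)}$. The product over $i$ of their indicators, each multiplied by $q^{\rho_i(K_i)}/2$, therefore has expectation at most one. So these equations and (6) hold together with probability at most $2^nq^{-\sigma-\varepsilon\nu}$. Summing over right-hand sides, supports and coefficients gives at most $(L^n+1)2^{\nu+n}q^{-\varepsilon\nu}$, which is exponentially small for large $q$.

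*Rational vectors.* Assume the property over $\mathbb F_q$, and let a rational $a$ satisfy (5) with $2\le|R|<(1-\eta)\nu$. Because of the constant coordinate, every non-zero relation has at least two non-zero entries. Hence the $\phi(\mathbf x^j)$, $j\in R$, are independent modulo $q$. By Cramer's rule, $a$ can be reduced modulo $q$, and its reduction has at most one non-zero entry. The right-hand side of (5) is a $0/1$ vector, so it equals $0$ or some $\phi(\mathbf x^j)$ with $j\in R$. Independence then forces $|R|\le1$, a contradiction. ■

We return to general $U$ and apply Lemma 6 to $\psi$ within each block. We pass freely between random sets and independent samples with given block counts, since repetitions have exponentially small probability.

**Lemma 7** *For every sufficiently large fixed prime $p$, the proportion of admissible sets that are dependent modulo $p$ is at most $2^{Q+2}/p^2+o(1)$.*

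**Proof** Condition on an admissible vector of block counts. With probability $1-e^{-cn}$, two things hold in every block $u$. The conclusion of Lemma 6 holds modulo $p$ with $\eta=1/(4L)$, and every configuration of every $B_i\setminus U$ is taken by at least $\nu_u/(2L)$ points.

On this event, let $a$ be a non-zero relation modulo $p$, and let $E$ be the set of blocks on which it is not identically zero. Then each configuration in $K_i(E)$, $i\notin U$, is taken by at least $cn$ points with non-zero coefficient. Call a vector $a$ with this last property *spread*.

The coefficients of a relation sum to zero in each block, so for a given $E$ there are at most $p^{\nu(E)-|E|}$ candidates. Revealing the predictors in order and using Lemma 5, each candidate is a spread relation with probability at most
$$\prod_{i\notin U}\left(p^{-\rho_i(K_i(E))}+e^{-cn}\right)\le2p^{|E|-\rho(E)}.$$
Since $\nu(E)<\rho(E)$, the expected number of spread relations is at most $2^{Q+1}/p$. A dependent sample has at least $p-1$ non-zero relations, and the bound follows. ■

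### 3.3 Extra Points

Dependence modulo $p$ has probability of order $p^{-2}$. We show that many extra points would raise it to order $p^{-1}$.

**Proposition 8** *Under (A1)–(A4), all but a proportion $o(1)$ of the admissible sets are independent and satisfy $\mu(S)=1-o(1)$. Consequently,*
$$|\mathrm{sgn}(\mathcal P_G)|=(1+o(1))\,\pi(U)\,C(M,d).$$

**Proof** Fix a large prime $p$ and put $\eta=1/(8p)$. Two points are *twins* if they agree on $U\cup D$. Call an $N$-set *exceptional* if it contains twins, or if it is admissible and one of its blocks violates the rational conclusion of Lemma 6 for $\psi$ and $\eta$. There are at most $e^{-cn}\binom MN$ exceptional sets.

*Exchanging two points.* Let $T$ be a set of $N+2$ points of rank $N$. Its independent $N$-subsets are its *bases*. Let $b(T,u)$ count the admissible bases obtained by removing two points of block $u$, and let $b_p(T,u)$ count those among them that are dependent modulo $p$. Let $b_*(T)$ count all the exceptional bases. We claim that
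$$b(T,u)\le2p\,b_p(T,u)+(N+2)^2\,b_*(T). \tag{7}$$

We may assume that $b_*(T)=0$, and that $T\setminus\{\mathbf y,\mathbf z\}$ is an admissible basis with $\mathbf y,\mathbf z$ in block $u$. Let $T_u$ be the part of $T$ in that block, and $t=|T_u|$. Every basis obtained by removing two points of $T_u$ has the same block counts, so it is admissible. The set $T$ has no twins, because any two distinct points extend to a basis.

The integer relations on $T$ form a lattice of rank two. A basis of this lattice remains independent modulo $p$, and it assigns to each $\mathbf x\in T$ a pair of coefficients $w_{\mathbf x}\in\mathbb Z^2$. The set $T\setminus\{\mathbf x,\mathbf x'\}$ is a basis exactly when $\det(w_{\mathbf x},w_{\mathbf x'})\ne0$. It is dependent modulo $p$ whenever $p$ divides this determinant.

Let $\mathbf x\in T_u$ have $w_{\mathbf x}\ne0$, and choose $\mathbf x'\in\{\mathbf y,\mathbf z\}$ with $\det(w_{\mathbf x},w_{\mathbf x'})\neq0$. The relation $\det(w_{\mathbf x},w_{\bullet})$ expresses $\psi(\mathbf x')$ in terms of $T_u\setminus\{\mathbf x,\mathbf x'\}$. As there are no twins, at least two coefficients are non-zero. The basis $T\setminus\{\mathbf x,\mathbf x'\}$ is not exceptional, so this relation vanishes at no more than $\eta t+1$ points of $T_u$. In particular, at most $\eta t+1$ points of $T_u$ have $w=0$. Altogether, at most $2t(\eta t+1)$ ordered pairs in $T_u^2$ have determinant zero.

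On the other hand, $p+1$ lines through the origin cover $\mathbb F_p^2$. So at least $t^2/(p+1)$ ordered pairs have determinant divisible by $p$. For large $n$ we obtain
$$2b_p(T,u)\ge\frac{t^2}{p+1}-\frac{t^2}{4p}-2t\ge\frac{t^2}{2p}.$$
Since $b(T,u)\le t^2/2$, this proves (7).

*Few extra points.* If the span of $T$ contains $N+e$ points of $\Omega$, give $T$ the weight $1/\binom e2$. For an independent $N$-set $S$ with at least two extra points, the sets $T$ having $S$ as a basis have total weight one. If $S$ has more than $Q$ extra points, then any $Q+1$ of them include two in the same block. So at least a proportion $1/\binom{Q+1}2$ of its pairs of extra points share a block.

Sum (7) over $u$ and over $T$, with these weights. The number of independent admissible sets with more than $Q$ extra points is at most
$$\binom{Q+1}2\Big(2p\,\#\{\text{admissible sets dependent modulo }p\}+Q(N+2)^2\,\#\{\text{exceptional sets}\}\Big).$$
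By Lemma 7 and (4), this is a proportion $O(1/p)+o(1)$ of the admissible sets, with an implied constant depending only on $L$. The dependent admissible sets obey the same bound, because they are dependent modulo $p$. Since $p$ is arbitrarily large, almost all admissible sets are independent and have at most $Q$ extra points.

*Large circuits.* Let $S$ be such a set, not exceptional, and let $\mathbf y$ be an extra point. The expansion of $\phi(\mathbf y)$ has at least two non-zero coefficients. If it involves a block other than that of $\mathbf y$, it restricts there to a non-zero relation for $\psi$. Otherwise it expresses $\psi(\mathbf y)$ within its own block. In both cases Lemma 6 gives $|Z_{\mathbf y}|\ge n/2$, so $\mu(S)\ge1-2Q/n$ by (2).

The count now follows from Lemma 3, (1), (3) and (4). ■

## 4. Expressive Power without V-Structures

Let $G$ be $L$-bounded and without V-structures. Its skeleton is chordal, and $\Delta$ is the set of its complete subsets, which we call cliques. For any clique $U$, the nodes can be ordered, starting with $U$, so that every $B_i$ is a clique (Lauritzen, 1996). Then (A1) holds, and point 1 of Lemma 5, which uses only (A1), becomes
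$$\rho(E)=|E|+\sum_{i\notin U}(m_i-1)\,|\Omega_{B_i\setminus U}|\,|E_{B_i\cap U}|, \tag{8}$$
where $E_A$ is the projection of $E$ on $\Omega_A$.

Let $U_G$ be the set of nodes with more than $2n/3$ neighbours. Two such nodes have more than $n/3$ common neighbours. In a chordal graph the common neighbours of non-adjacent nodes form a clique, and our cliques have bounded size. So $U_G$ is a clique for large $n$, and (8) makes $\pi(U_G)$ an explicit probability for a multinomial vector with at most $L$ entries.

**Theorem 9** *Let $G$ be $L$-bounded and without V-structures.*

1. *If no node is adjacent to all the others, then*
$$|\mathcal F_G|=(1+o(1))\,\pi(U_G)\,C(M,d).$$
2. *Otherwise, let $W$ be the set of nodes adjacent to all the others. Then $|\mathcal F_G|=|\mathcal F_{G-W}|^{|\Omega_W|}$, and point 1 applies to $G-W$.*

**Proof** By Theorem 1 we may count $\mathrm{sgn}(\mathcal P_G)$. In point 2, $W$ is a clique. A function belongs to $\mathcal P_G$ exactly when each of its restrictions to a value of $\mathbf x_W$ belongs to $\mathcal P_{G-W}$. The claim follows.

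For point 1, it suffices to show that every subsequence has a further subsequence on which the formula holds. We may thus assume that $U_G$ contains a set $U$ of nodes with $o(n)$ non-neighbours, while every other node has at least $2\kappa n$ non-neighbours, for some $\kappa>0$. Order the nodes starting with $U$, as above. The set $D$ consists of the common neighbours of $U$. For $i\in D$, the clique $B_i$ contains $U$, so it lies in $U\cup D$. Hence (A2) and (A3) hold.

To check (A4), form a list of $d$ subsets of $\Omega_U$. It contains the singletons and, for each $i\notin U$, $(m_i-1)|\Omega_{B_i\setminus U}|$ copies of each fibre of the projection $\Omega_U\to\Omega_{B_i\cap U}$. By (8), $\rho(E)$ is the number of members of the list that meet $E$. Each $h\in U$ has a non-neighbour $i\notin U$, and any two blocks that differ only at $h$ share a fibre belonging to $i$. The bipartite incidence graph between $\Omega_U$ and the list is therefore connected.

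As in the dragon marriage theorem of Postnikov (2009), take a spanning tree of this graph and put $\nu_u=\deg(u)-1$. These numbers sum to $d-1$. The tree edges at $E$ form a forest on at most $|E|+\rho(E)$ vertices, so $\nu(E)<\rho(E)$. Thus $\nu$ is admissible.

Proposition 8 now gives $|\mathcal F_G|=(1+o(1))\pi(U)C(M,d)$. We have $\pi(U_G)\le\pi(U)$, because $U_G$ imposes more conditions. Applying (3) to $U_G$ and using (4) gives $\pi(U_G)\ge(1-o(1))\pi(U)$. ■

**Corollary 10** *Let $G$ be $L$-bounded and without V-structures, and let $s$ be the least number of other nodes that are not adjacent to a node. Then $|\mathcal F_G|/C(M,d)\to1$ if and only if $s/\sqrt n\to\infty$.*

**Proof** Take $U=U_G$. The $i$th term of (8) is $d_i$ times the proportion of $\Omega_U$ covered by the fibres that meet $E$.

If $E$ is non-empty and proper, then a block in $E$ and a block outside $E$ differ at a single node $h\in U$. For each non-neighbour of $h$, the fibres meeting $E$ cover at least $|E|+1$ blocks. Hence $\rho(E)\ge(d|E|+s)/Q$. If $s/\sqrt n\to\infty$, Chebyshev's inequality gives $\pi(U)\to1$.

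Conversely, suppose that $1\le s=O(\sqrt n)$ along a subsequence, and let $h$ attain $s$. For $E=\{u:u_h=1\}$ we have $\rho(E)\le d/m_h+Ls$. By the central limit theorem, $\pi(U)$ stays bounded away from one. If $s=0$, then
$$|\mathcal F_G|\le C(M/m_h,d/m_h)^{m_h}=O\!\left(\binom M{d-m_h}\right)=o(C(M,d)).\qquad\blacksquare$$

**Example 1** *Naive Bayes with $n$ predictors, each with a fixed number $m$ of values, induces $(2+o(1))\binom{m^n}{n(m-1)}$ decision functions.*

*Consider next a tree augmented naive Bayes classifier with $n$ binary predictors, whose tree has maximum degree $n-1-s$. Here $d=2n$. If $s\ge1$ and $U_G$ is non-empty, then $U_G$ is a single node and both blocks have rank $n+s$. So $\pi(U_G)$ is the probability that a $\mathrm{Binomial}(2n-1,1/2)$ variable lies between $n-s$ and $n+s-1$. The local limit theorem gives, for all trees with $s\ge1$,*
$$|\mathcal F_G|=(2+o(1))\,\operatorname{erf}\!\left(\frac s{\sqrt n}\right)\binom{2^n}{2n-1}.$$
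*For the star, where $s=0$, the count drops to $(4+o(1))\binom{2^{n-1}}{n-1}^2$.*

## 5. Expressive Power with V-Structures

We now consider $L$-local structures. After enlarging $L$, they satisfy (A1)–(A4) with $U=\emptyset$ and any ordering. It remains to find how many regions of $\mathcal P_G$ meet $\mathcal R_G$.

### 5.1 The Cone of Log-Odds Functions

Give $\mathcal P_G$ the inner product of the uniform distribution on $\Omega$. For each $i$, choose an orthonormal basis of the functions on $\Omega_i$ that contains the constant $1$. The products with support in $\Delta$ form an orthonormal basis $(\chi_\alpha)$ of $\mathcal P_G$, and $\hat r_\alpha$ denotes the coordinates of $r$.

Fix a topological order, and assign each non-constant $\chi_\alpha$ to the first node whose family contains its support. This gives the *canonical decomposition*
$$r=\text{const}+\sum_ig_i .$$
Call $B\in\Delta$ *uncovered* if it is non-empty and is not contained in the family of any of its own members. If the support of $\chi_\alpha$ is not uncovered, it contains the node $i$ to which $\chi_\alpha$ is assigned, so $\chi_\alpha$ has mean zero in $x_i$. An uncovered set is not a clique, so all its common children are colliders. Hence $g_i$ has mean zero in $x_i$ unless $i$ is a collider.

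A *row* of a function on $\Omega_{\mathrm{fa}(i)}$ is its restriction to one configuration of the parents. The function is *balanced* if each row is zero or takes both signs, and *strictly balanced* if each row takes both signs.

**Lemma 11** *A function $r$ is in $\mathcal R_G$ if and only if $r=\mathrm{const}+\sum_i\beta_i$, with each $\beta_i$ a balanced function on $\Omega_{\mathrm{fa}(i)}$. If $\beta_i$ is strictly balanced at every collider, then $r$ is interior to $\mathcal R_G$ in $\mathcal P_G$.*

**Proof** The log-ratio of two positive distributions is zero or takes both signs. Conversely, for such a row $\beta$ there is a positive distribution $P$ with $\sum_kP(k)e^{\beta(k)}=1$. The class prior supplies the constant.

For the second claim, add to each $\beta_i$ the canonical term of a small perturbation. Rows with both signs keep them. Zero rows occur only at non-colliders, where they become rows of mean zero. ■

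### 5.2 Coefficients of a Random Boundary

A random element of $\mathcal P_G$ is *locally Gaussian* if any fixed number of its coordinates, chosen arbitrarily for each $n$, converge in law to independent standard normal variables. For vectors with independent entries, the analogue of the next lemma is due to Nguyen and Vu (2018). The final reduction to a fixed dimension follows an idea of Tao and Vu (2010).

**Lemma 12** *Let $G$ be $L$-local and let $S$ be a uniform independent $N$-set. Then $r_S$, with norm $\sqrt d$ and a random sign, is locally Gaussian.*

**Proof** Let $\chi=(\chi_\alpha(\mathbf x))_\alpha$ for a uniform $\mathbf x$, so that $\mathbb E\chi\chi^\top=I$. Starting from $Y_d=\mathbb R^d$, put $Y_{t-1}=Y_t\cap\chi^\perp$, with a fresh point at each step. If $\chi\perp Y_t$, take any hyperplane of $Y_t$ instead. By Proposition 8, it suffices to study a unit vector $w$ of $Y_1$ with a random sign.

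Condition on $Y_t$, let $\Pi$ be the orthogonal projection on it, and put $Z=\|\Pi\chi\|^2$. Then $\mathbb EZ=t$. Resampling $x_i$ changes a bounded set $I_i$ of coordinates of $\chi$, by bounded amounts. The mean square change of $Z$ is thus
$$O\Big(\sum_{\alpha\in I_i}\big(\mathbb E(\Pi\chi)_\alpha^2+\Pi_{\alpha\alpha}^2\big)\Big)=O\Big(\sum_{\alpha\in I_i}\Pi_{\alpha\alpha}\Big).$$
Each $\alpha$ belongs to boundedly many $I_i$, so the Efron–Stein inequality gives $\operatorname{Var}Z=O(t)$.

A sum $f$ of functions, each depending on boundedly many predictors, satisfies $\|f\|_4=O(\|f\|_2)$ by hypercontractivity (O'Donnell, 2014, Chapter 10). Hence $P(Z<t/2)=O(t^{-2})$.

Fix a unit vector $v$. The next step multiplies $\|\Pi v\|^2$, if it is non-zero, by $1-\zeta$, where $0\le\zeta\le1$. When $Z>0$,
$$\zeta=\xi^2/Z,\qquad \xi=\langle\Pi v,\chi\rangle/\|\Pi v\|,\qquad \mathbb E\xi^2=1,\qquad\mathbb E\xi^4=O(1).$$
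On $Z\ge t/2$ we have $|1/Z-1/t|\le2|Z-t|/t^2$. It follows that $\mathbb E\zeta=1/t+O(t^{-3/2})$ and $\mathbb E\zeta^2=O(t^{-2})$. So each step multiplies $(d/t)\|\Pi v\|^2$ by a factor whose first two conditional moments are $1+O(t^{-3/2})$. Multiplying from $d$ down to $t$, we get, unconditionally and for all $t$ larger than a constant,
$$\mathbb E\left(\tfrac dt\|\Pi v\|^2-1\right)^2=O(t^{-1/2}). \tag{9}$$

Now fix $t$. By (9), $\sum_\alpha\mathbb E\Pi_{\alpha\alpha}^2=O(t^2/d)$, so $\max_\alpha\Pi_{\alpha\alpha}\to0$ in probability. Condition on $Y_t$, and let the columns of $\Gamma$ be an orthonormal basis of it. Any unit combination of the coordinates of $\Gamma^\top\chi$ has the form $\sum_\alpha c_\alpha\chi_\alpha$, with $\sum c_\alpha^2=1$ and $\max|c_\alpha|\to0$. A joint cumulant of the $\chi_\alpha$ vanishes unless their supports form a connected system. So the cumulant of order $k\ge3$ is $O(\sum|c_\alpha|^k)=o(1)$, and $\Gamma^\top\chi$ is asymptotically standard normal in $\mathbb R^t$.

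The last $t-1$ steps therefore give $w=\Gamma\omega$, with $\omega$ asymptotically uniform on the unit sphere of $\mathbb R^t$, conditionally on $Y_t$. For a set $J$ of coordinates of fixed size,
$$\sqrt d\,w_J=\left(\sqrt{d/t}\,\Gamma_J\right)\left(\sqrt t\,\omega\right).$$
By (9) and polarization, $(d/t)\Gamma_J\Gamma_J^\top$ tends in probability to the identity when $n\to\infty$ and then $t\to\infty$. The lemma follows. ■

### 5.3 Colliders with Many Descendants

**Lemma 13** *Let $G$ be $L$-local with at most $L$ colliders, each with a number of descendants tending to infinity. Let $r$ be obtained from a locally Gaussian function by changing a bounded set of coordinates by bounded, possibly random, amounts. With probability $1-o(1)$, $r$ is a constant plus a sum of balanced terms that are strictly balanced at the colliders.*

**Proof** We modify the canonical decomposition of $r$ without changing its sum.

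For a collider $v$, let $Y(v)$ be the set of its descendants $i$ such that no directed path from $v$ to $i$ contains a collider other than $v$. We claim that all parents of a node $i\in Y(v)$ lie in $Y(v)\cup\mathrm{fa}(v)$. Indeed, $i$ has a parent $j$ in $Y(v)\cup\{v\}$, and any other parent is adjacent to $j$. That parent is either a child of $j$, and then it lies in $Y(v)$, or a parent of $j$, and then induction applies.

It follows that any other collider that is an ancestor of $i$ is an ancestor of $v$. So the sets $Y(v)$ are disjoint.

Passing to a subsequence, each $|Y(v)|$ is bounded or tends to infinity. In the second case, call $v$ a *source*. A collider that is not a source has another collider among its descendants, and it reaches one by a bounded directed path through $Y(v)$. Iterating, it reaches a source by a bounded path.

*Colliders that are not sources.* Visit the nodes of these paths, other than the sources, in topological order. At node $i$, take a function of $x_i$ that assumes both values $\pm(1+\|g_i\|_\infty)$. Add it to $g_i$, and subtract it from the term of the next node on one of the paths. Then $g_i$ is strictly balanced and is not changed again. All terms involved remain bounded in probability, and the terms of $Y(v)$, for sources $v$, are untouched.

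*Sources.* Let $v$ be a source, let $Y$ consist of the first $k$ nodes of $Y(v)$, and put $Y^+=Y\cup\{v\}$. The sum $F=\sum_{i\in Y}g_i$ is a function of $\mathbf y\in\Omega_{Y^+}$ and $\mathbf z\in\Omega_{\mathrm{pa}(v)}$. Only boundedly many nodes have a parent in $\mathrm{pa}(v)$. So, for a fixed $\mathbf z_0$, the maximum of $|F(\mathbf y,\mathbf z)-F(\mathbf y,\mathbf z_0)|$ is bounded in probability, uniformly in $k$.

Let $\sigma$ shift the values of every predictor cyclically. For all but boundedly many $i\in Y$, the main effect of $x_i$ in $F(\cdot,\mathbf z_0)$ is its main effect $f_i$ in $r$. By orthogonality, the mean square of $F(\mathbf y,\mathbf z_0)-F(\sigma\mathbf y,\mathbf z_0)$ is at least the sum, over those $i$, of $\|f_i-f_i\circ\sigma\|^2\ge c\|f_i\|^2$. This tends to infinity in probability when $n\to\infty$ and then $k\to\infty$.

With probability as close to one as we wish, there are therefore $\mathbf y^+$ and $\mathbf y^-$, differing in every coordinate, such that after adding a constant to $g_v$,
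$$(g_v+F)(\mathbf y^+,\mathbf z)>1\quad\text{and}\quad(g_v+F)(\mathbf y^-,\mathbf z)<-1\quad\text{for all }\mathbf z. \tag{10}$$

Visit the nodes of $Y$ in reverse order. At node $i$, choose a function $h_i$ of the parents whose value on each row lies strictly between the minimum and the maximum of the current $g_i$, or equals $g_i$ if the row is constant. When the parents agree with $\mathbf y^\pm$ on the non-empty set $\mathrm{pa}(i)\cap Y^+$, take $h_i$ within $1/(2k)$ of the entry at $x_i=y_i^\pm$. These two requirements never concern the same row.

Subtract $h_i$ from $g_i$, which becomes balanced, and add it to the term of the last parent of $i$. That parent lies in $Y^+$, and its family contains the clique $\mathrm{pa}(i)$. Each step changes the sum of the unvisited terms at $(\mathbf y^\pm,\mathbf z)$ by at most $1/(2k)$. By (10), the final $g_v$ is strictly balanced.

All remaining terms belong to non-colliders and still have rows of mean zero. ■

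### 5.4 The Proportion of Induced Functions

Let $\gamma_G$ be the solid angle of $\mathcal R_G$, that is, its measure under the standard Gaussian distribution on $\mathcal P_G$. Define
$$t_G=\min_{B\text{ uncovered}}\ \max_{v:\,B\subseteq\mathrm{pa}(v)}\ \#\{\text{descendants of }v\}.$$
There are no uncovered sets exactly when there are no V-structures, and then $t_G=\infty$. If all nodes have at most two parents, the uncovered sets are the pairs of non-adjacent parents.

**Theorem 14** *If $G$ is $L$-local, then $|\mathrm{sgn}(\mathcal P_G)|=(1+o(1))C(M,d)$. If, moreover, $G$ has at most $L$ colliders, then $\gamma_G$ is bounded away from zero and*
$$|\mathcal F_G|=(1+o(1))\,\gamma_G\,C(M,d).$$
*In this case $|\mathcal F_G|/|\mathrm{sgn}(\mathcal P_G)|\to1$ if and only if $t_G\to\infty$.*

**Proof** The first claim is Proposition 8 with $U=\emptyset$. For the others we again pass to subsequences, and assume that the number of descendants of each collider is bounded or tends to infinity.

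Let $W$ consist of the colliders of the first kind and their descendants. It is a bounded set, and its complement is closed under taking parents. Use a topological order in which $W$ comes last. Let $J$ be the bounded set of indices assigned to nodes of $W$. The other indices span $\mathcal P_{G-W}$. We may assume that the families of $W$, their cardinalities and $J$ are constant up to relabelling.

Let $K\subseteq\mathbb R^J$ be the set of $J$-coordinates of sums $\sum_{i\in W}\beta_i$ with strictly balanced terms. These tuples of terms form a finite union of open polyhedral cones, and the linear map to $\mathbb R^J$ is onto. So $K$ is a non-empty, symmetric, finite union of open polyhedral cones. Its boundary lies in finitely many hyperplanes, and its Gaussian measure $\gamma$ is positive. Balanced terms are limits of strictly balanced ones, so Lemma 11 gives
$$r\in\mathcal R_G\ \Longrightarrow\ \hat r_J\in\overline K. \tag{11}$$

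Let $r$ be locally Gaussian. When $\hat r_J$ lies in a fixed compact subset of $K$, we can choose bounded strictly balanced terms such that $r-\sum_{i\in W}\beta_i\in\mathcal P_{G-W}$. Apply Lemma 13 to this difference and to $G-W$. By Lemma 11, $r$ is then interior to $\mathcal R_G$, except on an event of probability $o(1)$. Exhausting $K$ by compact sets and using (11), we find that
$$P(r\in\operatorname{int}\mathcal R_G)\to\gamma,\qquad P(r\in\mathcal R_G)\to\gamma,\qquad P(\hat r_J\notin\overline K)\to1-\gamma .$$
Taking $r$ Gaussian shows that $\gamma_G\to\gamma$.

Now take $r=r_S$ as in Lemma 12. Lemma 3 and Proposition 8 show that at least $(\gamma-o(1))C(M,d)$ regions meet the interior of $\mathcal R_G$. They also show that at least $(1-\gamma-o(1))C(M,d)$ regions meet the cone $\{\hat r_J\notin\overline K\}$. By (11), a region that meets both this cone and $\mathcal R_G$ meets one of boundedly many hyperplanes, and there are only $O(C(M,d-1))$ such regions. Hence $|\mathcal F_G|=(\gamma+o(1))C(M,d)$.

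It remains to decide when $\gamma=1$. An uncovered set supports an index of $J$ exactly when all its common children lie in $W$. If this never happens, then $t_G\to\infty$. The canonical terms of $W$ then have rows of mean zero, so $\overline K=\mathbb R^J$ and $\gamma=1$.

Otherwise $t_G$ is bounded, and some $\alpha\in J$ with uncovered support is assigned to a node $v\in W$. Let $J'\subseteq J\setminus\{\alpha\}$ be the set of indices whose support contains $v$ or a later node. Consider a sum $\sum_{i\in W}\beta_i$ of balanced terms, with coordinates $w$.

A balanced term has supremum norm at most twice that of the function obtained by centring its rows. The centred part of $\beta_i$ is determined by the coordinates of $w$ with last node $i$ and by the later terms. Downward induction gives
$$\|\beta_i\|_\infty=O\Big(\max_{\alpha'\in J'}|w_{\alpha'}|\Big)$$
for $v$ and all later nodes $i$. Only these terms contribute to $w_\alpha$. So $|w_\alpha|=O(\max_{\alpha'\in J'}|w_{\alpha'}|)$ throughout $K$, and $\gamma<1$. ■

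**Example 2** *Let $G$ be $L$-local with binary predictors, coded by $\pm1$, and a single collider $v$, whose parents are $a$ and $b$. If the number of descendants of $v$ tends to infinity, the classifier induces almost all of $\mathrm{sgn}(\mathcal P_G)$.*

*Suppose instead that $v$ has no children, and write $\beta_v=f(x_a,x_b)+x_v\,g(x_a,x_b)$. This term is strictly balanced when $|f|<|g|$ at all four configurations. Thus $K$ is defined by $4|\hat r_{ab}|<\sum_{x_a,x_b}|g(x_a,x_b)|$. Under the Gaussian measure, the four values of $g$ are independent with variance $4$. Whatever the rest of the graph, the proportion of induced functions tends to*
$$P\left(2|Z_0|<|Z_1|+|Z_2|+|Z_3|+|Z_4|\right),$$
*where the $Z_j$ are independent standard normal variables.*

## 6. Conclusions

For probability tables of bounded size and no V-structures, Theorem 9 replaces the bounds of Varando et al. (2015) by an asymptotic formula. It also gives the asymptotic gain in expressive power between any two such structures. The numbers $M$ and $d$ determine the count unless some predictor is adjacent to all but $O(\sqrt n)$ of the others.

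For bounded degrees and a bounded number of colliders, Theorem 14 measures how far the polynomial characterization survives V-structures. A positive proportion of the sign patterns is always induced. Almost all of them are induced exactly when every uncovered set has a common child whose number of descendants tends to infinity.

Our proofs give no explicit rate of convergence, and they do not cover tables whose size grows with $n$. It is also open whether $|\mathcal F_G|$ remains asymptotic to $\gamma_G\,C(M,d)$ when the number of colliders is unbounded.
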